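# The Price of Myopia in Bayesian Experimental Design for Shapley Value Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

ShaplEIG estimates the Shapley values of a costly game by repeatedly evaluating the coalition with the largest expected information gain under a Hamming-kernel Gaussian process. The rule looks only one step ahead. We ask how many more evaluations it can need than the *best* design for the same prior.

For $p$ players, fixed lengthscales with bounded mean interaction order, and standardized mean squared error $\varepsilon$, we show that the worst-case factor is $p/\sqrt{\varepsilon}$, up to logarithms. The upper bound exploits the product structure of the kernel and fails for general stationary kernels. The lower bound needs only three relevant players. Eight evaluations then suffice, yet the rule can spend $2^{p/2}$ evaluations studying negligible players. The same factor is tight for the paired acquisition of ShapleyOG.

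Finally, we show that skipping candidates with very small posterior variance preserves the upper bound and removes the polynomial dependence on $1/\varepsilon$.

## 1 Introduction

Computing Shapley values (SVs; Shapley, 1953) exactly requires the values of all $2^p$ coalitions. When one value costs a model retraining, it matters which coalitions are evaluated. Rundel et al. (2026a) treat this choice as Bayesian experimental design (BED). Their method, ShaplEIG, places a Gaussian process (GP) prior with a Hamming kernel on the game and greedily maximizes the expected information gain (EIG) about the SVs. Its successor ShapleyOG (Rundel et al., 2026b) selects complementary pairs in the same way.

Both methods perform well empirically, but their consistency guarantee concerns the budget $2^p$. The EIG also has two properties that make the greedy rule hard to assess. First, two evaluations can be informative together although each is nearly useless alone. Second, the EIG is invariant under rescaling individual SVs, so it values a relative improvement for a negligible player as highly as one for a dominant player. We determine how much these properties can cost.

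*Our contributions* are the following. Here $n^*$ is the size of the smallest design with error $\varepsilon$, and the mean interaction order of the prior is bounded.

- We prove that greedy EIG selection needs $\tilde O(p\,n^*/\sqrt\varepsilon)$ evaluations. When $n^*$ is small, the dependence on $\varepsilon$ is quadratically better than the Monte Carlo rate.
- We construct priors with $n^*=O(1)$ on which it needs $\Omega(p/\sqrt\varepsilon)$ evaluations, under both single and paired acquisition.
- We give a one-line modification whose budget is polynomial in $p$ and $n^*$, up to a logarithmic factor.

## 2 Methodological Background

### 2.1 Shapley Values

Let $P=\{1,\dots,p\}$ with $p\ge2$, and identify coalitions with vectors $z\in\{0,1\}^p$. For a game $\nu$ and $S\subseteq P\setminus\{i\}$, write $\partial_i\nu(S)=\nu(S\cup\{i\})-\nu(S)$. The SV of player $i$ is
$$\phi_i(\nu)=\langle\partial_i\nu,1\rangle_i,\qquad \langle f,g\rangle_i:=\sum_{S\subseteq P\setminus\{i\}}\frac{f(S)g(S)}{p\binom{p-1}{|S|}}.$$
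The weights are the law of the predecessors of $i$ in a uniformly random ordering. They are also the law of a set that contains each other player independently with probability $u$, where $u$ is uniform on $[0,1]$ (Owen, 1972).

Every game has an expansion $\nu=\sum_{T\subseteq P}\hat\nu(T)\chi_T$, where $\chi_T(z)=\prod_{j\in T}(2z_j-1)$. Its *degree* is the largest $|T|$ with $\hat\nu(T)\neq0$. Its *odd part* $\nu_{\rm odd}$ consists of the terms with $|T|$ odd. Owen's formula gives $\phi_i(\chi_T)=2/|T|$ if $i\in T$ and $|T|$ is odd, and $\phi_i(\chi_T)=0$ otherwise.

### 2.2 Bayesian Experimental Design

**Hamming Kernel.** Under the centered GP with kernel $\prod_j\exp(-[z_j\ne z_j']/\ell_j^2)$, the coefficients $\hat\nu(T)$ are independent (cf. Mitchell et al., 1995). Their variances are
$$\lambda_T=\prod_{j\in T}q_j\prod_{j\notin T}(1-q_j)=\lambda_\emptyset\,\theta_T,\qquad q_j=\frac{1-e^{-1/\ell_j^2}}2,\quad \theta_j=\frac{q_j}{1-q_j},\quad\theta_T=\prod_{j\in T}\theta_j .$$
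Every $\theta_j\in(0,1)$ corresponds to a lengthscale. We use two summaries of the prior:
$$s^2:=\sum_{T\neq\emptyset}\lambda_T,\qquad \Lambda:=\sum_T|T|\lambda_T=\sum_jq_j .$$
The first is the expected variance of the game across coalitions. We measure errors in units of $s^2$, which corresponds to standardizing the game. The second is the *mean interaction order*. Under the lengthscale hyperprior of Rundel et al. (2026a), its expectation is below 12 for every $p$.

**EIG.** The data $\mathcal D$ on a design $X$ are modeled as $y_x=\nu(x)+\text{noise}$, with a small noise variance $\sigma^2>0$ that ShaplEIG includes for numerical stability. Define
$$C=\operatorname{Cov}(\phi\mid\mathcal D),\qquad r=\operatorname{tr}C,\qquad v(z)=\operatorname{Var}(\nu(z)\mid\mathcal D).$$
For a variable $Y$ that is jointly Gaussian with the game and the data, let
$$Q(Y)=\operatorname{Var}(Y\mid\mathcal D)-\operatorname{Var}(Y\mid\mathcal D,\phi)=\big\|C^{-1/2}\operatorname{Cov}(\phi,Y\mid\mathcal D)\big\|^2,$$
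and abbreviate $Q(z)=Q(\nu(z))$. The closed form of Rundel et al. (2026a) reads
$$\mathrm{EIG}(z)=-\tfrac12\log\big(1-\gamma(z)\big),\qquad \gamma(z):=\frac{Q(z)}{v(z)+\sigma^2}.$$
We call $\gamma(z)$ the *gain* of $z$. All these quantities depend on $X$ but not on the observed values. The quantity $r$ is the prior expectation of the squared error of the SV estimate. It remains an upper bound on that error when the evaluations are in fact exact.

**Acquisition.** *Single acquisition* adds an unevaluated coalition of maximal EIG. *Paired acquisition* starts from a complement-closed design and adds a complementary pair of maximal joint EIG. This joint EIG equals the EIG of observing $\nu_{\rm odd}(z)$ with noise variance $\sigma^2/2$, because the even parts of the game and the noise are independent of the odd parts (Rundel et al., 2026b).

## 3 The Price of Myopia

We fix the lengthscales, an initial design containing $\emptyset$ and $P$, and an accuracy $\varepsilon\in(0,1]$ above the noise level:
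$$0<\sigma^2\le\varepsilon s^2/200.\tag{1}$$
Put $L=\log(s^2/\sigma^2)$. Let $n_{\rm EIG}(\varepsilon)$ be the number of evaluations that the greedy rule adds until $r\le\varepsilon s^2$. Ties may be broken arbitrarily.

The benchmark $n^*(\varepsilon)$ is the smallest size of a nonempty design whose *exact* values give $r\le\varepsilon s^2$. Since posterior covariances do not depend on the observed values, no adaptive rule with a smaller fixed budget reaches this error.

### 3.1 Upper Bound

**Theorem 3.1.** *There is an absolute constant $c$ such that, under (1), single and paired acquisition both satisfy*
$$\text{(a)}\quad n_{\rm EIG}(\varepsilon)\le \frac{c\,pL}{\varepsilon},\qquad\qquad\text{(b)}\quad n_{\rm EIG}(\varepsilon)\le c\,4^\Lambda(1+\Lambda)^2\,\frac{pL}{\sqrt\varepsilon}\;n^*\log^5(2n^*).$$

*Proof.* The proof is in Appendix B.1. Lemma 1 finds a coalition with gain of order $r/\bar v$, where $\bar v$ is an average of $v(z)$. Lemma 2 limits the total gain. Together they give (a), in the manner of standard greedy analyses.

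Part (b) requires $\bar v$ to shrink, although the rule makes no attempt to reduce it. Lemmas 3–5 show that a Hamming GP cannot learn the SVs without learning the game: *every* design with $r>\varepsilon s^2$ satisfies $\bar v=\tilde O(n^*s\sqrt r)$. ∎

**Candidate Sets.** The theorem does not require exhaustive optimization. The coalitions supplied by Lemma 1 have probability at least $\varepsilon/200$ under an explicit distribution. Maximizing over $\tilde O(1/\varepsilon)$ fresh draws per step therefore gives the same bounds with high probability.

### 3.2 Lower Bound

**Theorem 3.2.** *There are absolute constants $c,\varepsilon_0>0$ with the following property. Let $p2^{-p}\le\varepsilon\le\varepsilon_0$ and $0<\sigma^2\le\varepsilon^{3/2}$. In each case below, there are lengthscales satisfying $\Lambda\le1$ and (1) for which every greedy run has*
$$n_{\rm EIG}(\varepsilon)\ge c\,p/\sqrt\varepsilon .$$

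*(a) Single acquisition from $\{\emptyset,P\}$, with $n^*(\varepsilon)\le8$.*

*(b) Paired acquisition from a certain design of 56 coalitions, with $n^*(\varepsilon)\le64$.*

*Proof.* The proof is in Appendix B.2. In (a), three players are relevant. Their eight membership patterns form four complementary pairs. The rule completes three pairs before it considers the fourth. A single evaluation in the fourth pair mostly reveals an even interaction, which has no effect on the SVs, so its gain is $O(\sqrt\varepsilon)$. The negligible players offer larger gains for $\Omega(p/\sqrt\varepsilon)$ steps. Part (b) uses an odd cubic interaction with zero SVs in the same way. ∎

**Corollary 3.3.** *Let $p2^{-p}\le\varepsilon\le\varepsilon_0$, $\sigma^2=\varepsilon^2$ and $\Lambda_0\ge1$. For either acquisition rule, the supremum of $n_{\rm EIG}/n^*$ over initial designs and over lengthscales satisfying (1) and $\Lambda\le\Lambda_0$ lies between $\Omega(p/\sqrt\varepsilon)$ and $O_{\Lambda_0}(p\log^6(1/\varepsilon)/\sqrt\varepsilon)$.*

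*Proof.* The lower bound is Theorem 3.2. For the upper bound, use Theorem 3.1(b) if $n^*\le1/\varepsilon$ and Theorem 3.1(a) otherwise. ∎

**Role of the Kernel.** The square root is due to the product structure. Changing three of the variances $\lambda_T$ in our construction gives a stationary kernel with $n^*\le8$ and $n_{\rm EIG}=\Omega(p/\varepsilon)$ (Appendix B.2).

**Practical Implications.** Rundel et al. (2026a) expect the EIG to be most useful when a few interacting players dominate. Our instance is of this type. At $\varepsilon=p2^{-p}$, the greedy rule needs $\Omega(\sqrt p\,2^{p/2})$ evaluations on it. Leverage score sampling (Musco & Witter, 2025) with the same surrogate needs $O(1)$ in expectation, since each draw hits each missing pattern with probability at least $1/12$.

This is a worst-case statement. For large $p$, the random initial design of size $p+1$ used in their experiments visits all eight patterns with high probability, and so avoids this particular instance.

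### 3.3 A Variance Threshold

The wasted evaluations above are made at coalitions whose values are already almost known. This suggests the *thresholded rule*: use single acquisition, but only among coalitions with
$$v(z)\ge r/80.$$
Both sides are by-products of the EIG computation.

**Theorem 3.4.** *Under (1), the thresholded rule satisfies both bounds of Theorem 3.1. It also reaches $r\le\varepsilon s^2$ within*
$$O_\Lambda\big(p^2(n^*)^4\log^{14}(2n^*)\,L\big)$$
*evaluations. On the instance of Theorem 3.2(a), it needs at most six.*

The proof is in Appendix B.3. We have not optimized these exponents.

## 4 Related Work

ShaplEIG and ShapleyOG establish consistency and efficient computation, but do not compare the greedy design with an optimal one. Zhou et al. (2026) select cyclic batches with a one-step optimality property. Uribarri and Matakos (2026) study the smallest designs that give exact SVs for games of bounded interaction order.

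For a single functional and exact data, EIG maximization is sequential Bayesian quadrature (Huszár & Duvenaud, 2012). It converges at least at the Monte Carlo rate (Santin et al., 2022), and Theorem 3.1(a) is a vector-valued counterpart of that result. Entropy-based rates for the scalar problem appear in a recent preprint (arXiv:2612.30488). Our lower bound depends on competition between functionals of very different scales, which the scalar problem lacks. Our threshold is related to the stabilized greedy algorithms of Wenzel et al. (2021), which compare $v(z)$ with its maximum rather than with $r$.

Guarantees for greedy information gain commonly assume submodularity (Hübotter et al., 2024) or involve submodularity ratios (Bian et al., 2017; Jagalur-Mohan & Marzouk, 2021). The closest result in spirit is that of Mussmann (2026), who determines, up to constants, the risk ratio of myopic variance reduction in linear regression at equal budgets. We instead bound the budget ratio of a rule that optimizes information but is judged by squared error.

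Several of our tools are borrowed. Bounding error by one-step information and then summing the information follows Srinivas et al. (2010) and Russo and Van Roy (2016). The size distribution in Lemma 1 is used for sampling by Li and Yu (2024). Relating integration to approximation through frequency shifts or products of kernels is familiar from lattice rules (Kuo et al., 2006) and from quadrature lower bounds (Hinrichs et al., 2022).

## 5 Conclusion

For Hamming priors of bounded mean interaction order, one-step EIG maximization costs a factor $\tilde\Theta(p/\sqrt\varepsilon)$ in evaluations in the worst case. Pairing does not change this factor, while a variance threshold removes the power of $1/\varepsilon$.

Our results concern fixed lengthscales and errors averaged over the prior. They do not cover refitting. We also leave open whether the factor $4^\Lambda$ is necessary, and whether the lower bound can hold with high probability under a large random initial design.

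## Appendix A: Background

A Gaussian posterior variance is the smallest mean squared error of a linear predictor. For a linear functional $\Psi$, put $\Psi_w(f)=\Psi(f)-\sum_{x\in X}w_xf(x)$. Then, also when $\sigma=0$,
$$\operatorname{Var}(\Psi(\nu)\mid\mathcal D)=\min_w\Big\{\sum_T\lambda_T\Psi_w(\chi_T)^2+\sigma^2\|w\|^2\Big\}.\tag{2}$$
In particular, $v(x)\le\sigma^2$ for $x\in X$. Predicting $\nu(z)$ by $y_\emptyset$ gives $v(z)\le4s^2+\sigma^2\le5s^2$ for all $z$.

**Test Functions.** Let $\|g\|_\lambda^2=\sum_T\hat g(T)^2/\lambda_T$. Applying Cauchy–Schwarz to $\Psi(g)=\sum_T\hat g(T)\Psi_w(\chi_T)+\sum_xw_xg(x)$ gives
$$\operatorname{Var}(\Psi(\nu)\mid\mathcal D)\ge\frac{\Psi(g)^2}{\|g\|_\lambda^2+\sigma^{-2}\sum_{x\in X}g(x)^2}.\tag{3}$$
If $\phi(g)=0$, the same bound holds for $\operatorname{Var}(\Psi(\nu)\mid\mathcal D,\phi)$, since the additional predictors vanish at $g$.

## Appendix B: Methodology

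### B.1 Upper Bound

We first relate the available gain to the error (Lemma 1) and bound the total gain (Lemma 2). We then control the posterior variance of the game in terms of a family of interactions (Lemmas 3 and 4). Lemma 5 extracts a suitable family from an optimal design.

For $0<|z|=l<p$, define
$$\omega(z)=\Big(w_p\binom pl\sqrt{l(p-l)}\Big)^{-1},\qquad w_p=\sum_{l=1}^{p-1}\frac1{\sqrt{l(p-l)}}.$$
This is a probability distribution, and convexity gives $w_p\le\int_0^p(u(p-u))^{-1/2}du=\pi$. Let $\bar v=\mathbb E_\omega v(z)$.

**Lemma 1 - Finding a coalition with large gain.** *If $r>\varepsilon s^2$, there is a set of $\omega$-probability at least $\varepsilon/200$ whose members are unevaluated and satisfy*
$$v(z)\ge\frac r{80},\qquad\gamma(z)\ge\frac r{160\,\bar v}\ge\frac\varepsilon{800}.$$

*Proof.* Let $H=I-\mathbf 1\mathbf 1^\top/p$. The definition of the SVs gives
$$H\phi=\sum_{0<|z|<p}a(z)\nu(z),\qquad a(z)=\frac{p\,(z-\frac lp\mathbf 1)}{\binom pl\,l(p-l)}\quad(l=|z|).$$
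By symmetry, $(z-\frac lp\mathbf 1)(z-\frac lp\mathbf 1)^\top$ averages to $\frac{l(p-l)}{p(p-1)}H$ over coalitions of size $l$. Hence
$$\sum_z\frac{a(z)a(z)^\top}{\omega(z)}=\frac{p\,w_p^2}{p-1}H\preceq2\pi^2H.$$
Cauchy–Schwarz now yields
$$\operatorname{tr}(HC)=\sum_za(z)^\top\operatorname{Cov}(\phi,\nu(z)\mid\mathcal D)\le\sqrt{2\pi^2\operatorname{tr}(HC)}\,\sqrt{\mathbb E_\omega Q}.$$
Since $\sum_i\phi_i=\nu(P)-\nu(\emptyset)$, we have $r-\operatorname{tr}(HC)\le2\sigma^2/p\le r/200$. Therefore $\mathbb E_\omega Q\ge r/20$.

Let $\mathcal G$ be the set where $Q(z)\ge\frac r{80}\max\{1,v(z)/\bar v\}$. Its complement contributes at most $r/40$ to $\mathbb E_\omega Q$. As $Q\le v\le5s^2$, it follows that $\omega(\mathcal G)\ge r/(200s^2)$. On $\mathcal G$ we have $v\ge Q\ge r/80>\sigma^2$. Its members are thus unevaluated and satisfy $\gamma\ge Q/(2v)\ge r/(160\bar v)$. ∎

**Lemma 2 - Bounding the total gain.** *Let $\varepsilon/800\le\delta\le1$. Suppose that a run adds $t$ evaluations and that, before each of its steps, some candidate has gain at least $\delta$. Then $t\le12pL/\delta$.*

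*Proof.* Each step has EIG at least $\delta/2$ and uses at most two evaluations. By the chain rule, the new observations $y\in\mathbb R^t$ carry information at least $t\delta/4$ about $\phi$.

Given the initial data, $y$ is an affine function of $\phi$ plus an independent Gaussian vector with covariance $\succeq\sigma^2I$. The covariance of the first part has rank at most $p$ and trace at most $5s^2t$. Concavity of the logarithm gives
$$\frac{t\delta}4\le\frac p2\log\Big(1+\frac{5s^2t}{p\sigma^2}\Big).$$
For $B\ge1$ and $x\ge0$ we have $\log(1+Bx)\le\log(2B)+x/2$. Consequently,
$$x\le\log(1+Bx)\quad\Longrightarrow\quad x\le2\log(2B).\tag{4}$$
Apply this with $x=t\delta/(2p)$ and $B=10s^2/(\sigma^2\delta)$. By (1), $2B\le(s^2/\sigma^2)^3$. ∎

**Lemma 3 - Transferring accuracy from SVs to interactions.** *For every design, every $\sigma\ge0$ and every $i\in T$,*
$$\lambda_T\operatorname{Var}\big(\langle\partial_i\nu,\partial_i\chi_T\rangle_i\mid\mathcal D\big)\le4\lambda_{\{i\}}C_{ii}.$$

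*Proof.* Put $B=T\setminus\{i\}$, so that $\langle\partial_i\nu,\partial_i\chi_T\rangle_i=2\phi_i(\chi_B\nu)$. Let $w$ attain (2) for $\Psi=\phi_i$. Predict $\phi_i(\chi_B\nu)$ with the weights $w_x\chi_B(x)$. Since $\chi_B\chi_S=\chi_{S\triangle B}$, the mean squared error is
$$\sum_S\lambda_{S\triangle B}\Psi_w(\chi_S)^2+\sigma^2\|w\|^2 .$$
The product form gives $\lambda_{S\triangle B}\le\lambda_S/\theta_B$, and $\theta_B\le1$. The error is therefore at most $C_{ii}/\theta_B$. Finally, $\lambda_T/\theta_B=\lambda_{\{i\}}$. ∎

**Lemma 4 - Bounding the posterior variance of the game.** *For every design containing $\emptyset$ and every family $\mathcal F$ of nonempty sets,*
$$\bar v\le3\sigma^2+24\,s\sqrt r\sum_{T\in\mathcal F}|T|+12\,\tau,\qquad\tau:=\sum_{T\notin\mathcal F}|T|^2\lambda_T .$$

*Proof.* Generate $Z\sim\omega$ as an initial segment, of independent random length, of a uniformly random ordering. Let $S_i$ be the set of predecessors of $i$. For a tuple of functions $h=(h_i)_{i\in P}$, define $\Gamma h=\sum_{i\in Z}h_i(S_i)$. Telescoping and Minkowski's inequality give
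$$\Gamma(\partial f)=f(Z)-f(\emptyset),\qquad\|\Gamma h\|_{L^2}\le\sum_i\big(\mathbb E\|h_i\|_i^2\big)^{1/2},\tag{5}$$
where $h$ may be random but is independent of the ordering.

Let $m_i$ count the members of $\mathcal F$ that contain $i$, and put $\eta_i=2\sqrt{\lambda_{\{i\}}C_{ii}}>0$. By Cauchy–Schwarz, $\sum_i\eta_i\le2s\sqrt r$.

Let $\nu_{\mathcal F}=\sum_{T\in\mathcal F}\hat\nu(T)\chi_T$. The covariance operator of $\partial_i\nu_{\mathcal F}$ is
$$M_if=\sum_{T\in\mathcal F,\;T\ni i}\lambda_T\langle f,\partial_i\chi_T\rangle_i\,\partial_i\chi_T,$$
and it has rank at most $m_i$. Let $\Pi_i$ be its spectral projection onto eigenvalues above $\eta_i$. Applying these projections componentwise,
$$\nu(Z)=\nu(\emptyset)+\Gamma(\Pi\,\partial\nu)+\Gamma(\Pi^\perp\partial\nu_{\mathcal F})+\Gamma\big(\Pi^\perp\partial(\nu-\nu_{\mathcal F})\big).$$
We bound the posterior standard deviation of each term, in root mean square over the ordering and the length. The first term contributes at most $\sigma$.

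For the second term, let $R=\nu-\mathbb E[\nu\mid\mathcal D]$. Since $\Pi_i\preceq M_i/\eta_i$, Lemma 3 gives
$$\mathbb E\|\Pi_i\partial_iR\|_i^2\le\eta_i^{-1}\sum_{T\in\mathcal F,\;T\ni i}\lambda_T\,\mathbb E\langle\partial_iR,\partial_i\chi_T\rangle_i^2\le m_i\eta_i .$$
By (5), its contribution is at most $\sum_i\sqrt{m_i\eta_i}$.

For the last two terms we use prior variances. The third obeys the same bound as the second, because $\mathbb E\|\Pi_i^\perp\partial_i\nu_{\mathcal F}\|_i^2=\operatorname{tr}(\Pi_i^\perp M_i)\le m_i\eta_i$. For the fourth, (5) gives $\|\Gamma(\Pi^\perp\partial\chi_T)\|_{L^2}\le2|T|$. The coefficients $\hat\nu(T)$ are independent, so it contributes at most $2\sqrt\tau$.

Altogether, $\sqrt{\bar v}\le\sigma+2\big(2s\sqrt r\sum_im_i\big)^{1/2}+2\sqrt\tau$. Square this and use $\sum_im_i=\sum_{T\in\mathcal F}|T|$. ∎

**Lemma 5 - Extracting a small family from an optimal design.** *Let $n=n^*(\varepsilon)$ and $b=\lfloor\log_2n\rfloor+3$. There is a family $\mathcal F$ of at most $2n$ nonempty sets, each of size less than $b$, with the following property. The collection $\mathcal B$ of minimal nonempty sets outside $\mathcal F$ satisfies*
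$$|\mathcal B|\le3pn,\qquad\sum_{B\in\mathcal B}\prod_{j\in B}q_j\le\kappa:=18\cdot4^\Lambda\,nb^3s^2\sqrt\varepsilon .$$
*Moreover, $\tau\le(b+\Lambda+1)^2\kappa$.*

*Proof.* Let $C^*$ be the SV covariance given exact values on an optimal design. Put $\eta_i=2\big(\lambda_{\{i\}}(C^*_{ii}+\varepsilon s^2/p)\big)^{1/2}$, so that $\sum_i\eta_i\le3s^2\sqrt\varepsilon$. Define
$$\mathcal F=\{T:\lambda_T>2b^3\eta_i\text{ for some }i\in T\},\qquad\mathcal F'=\{T\in\mathcal F:|T|\le b\}.$$

*Counting $\mathcal F'$:* Condition on the $n$ exact values and on all coefficients outside $\mathcal F'$. Let $R$ be the resulting residual of $\nu$. Its expansion is supported on $\mathcal F'$. Put $u_T=\mathbb E\hat R(T)^2/\lambda_T$. Conditioning a standard Gaussian vector on $n$ linear functionals reduces the trace of its covariance by at most $n$. Hence
$$\sum_{T\in\mathcal F'}u_T\ge|\mathcal F'|-n.\tag{6}$$

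Let $m_i$ count the members of $\mathcal F'$ that contain $i$. Further conditioning only reduces variances, so Lemma 3 and Cauchy–Schwarz give
$$\mathbb E\|\partial_iR\|_i^2=\sum_{T\in\mathcal F',\;T\ni i}\mathbb E\big[\hat R(T)\langle\partial_iR,\partial_i\chi_T\rangle_i\big]\le m_i\eta_i .$$

For a lower bound, write $\|\partial_iR\|_i^2=\int_0^1\psi(u)\,du$. Here $\psi(u)$ is the mean of $(\partial_iR)^2$ when players are included independently with probability $u$. It is a nonnegative polynomial of degree at most $2b-2$. The orthonormal Legendre polynomials on $[0,1]$ are bounded by $\sqrt{2j+1}$, so
$$\|\psi\|_\infty^2\le(2b-1)^2\int_0^1\psi^2\le(2b-1)^2\|\psi\|_\infty\int_0^1\psi .$$
Since $\psi(1/2)=4\sum_{T\ni i}\hat R(T)^2$, this shows $\|\partial_iR\|_i^2\ge b^{-2}\sum_{T\ni i}\hat R(T)^2$.

The two bounds imply $\sum_{T\in\mathcal F',\,T\ni i}u_T\lambda_T/\eta_i\le b^2m_i$. Summing over $i$ and using the definition of $\mathcal F$ gives $2b^3\sum_Tu_T\le b^3|\mathcal F'|$. By (6), $|\mathcal F'|\le2n$.

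*Excluding large sets:* If $i$ witnesses $T\in\mathcal F$, then every subset of $T$ containing $i$ lies in $\mathcal F$. A member of size at least $b$ would thus give $2^{b-1}>2n$ members of $\mathcal F'$. Hence $\mathcal F=\mathcal F'$, and all its members have size less than $b$.

*Bounding the remainder:* Each $B\in\mathcal B$ has the form $T\cup\{i\}$ with $T\in\mathcal F\cup\{\emptyset\}$, and satisfies $\lambda_B\le2b^3\eta_i$. Therefore $|\mathcal B|\le3pn$ and $\sum_B\lambda_B\le18nb^3s^2\sqrt\varepsilon$. Since $1-q\ge4^{-q}$ on $[0,\frac12]$, we have $\prod_{j\in B}q_j\le\lambda_B/\lambda_\emptyset\le4^\Lambda\lambda_B$. This proves the bound by $\kappa$.

Finally, $(\lambda_T)$ is the law of a random set $T$ with independent inclusion probabilities $q_j$. Every nonempty set outside $\mathcal F$ contains some $B\in\mathcal B$, and $\mathbb E[|T|^2\mid T\supseteq B]\le(b+\Lambda)^2+\Lambda$. A union bound gives the claim about $\tau$. ∎

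**Combining the results.** Part (a) of Theorem 3.1 follows from Lemmas 1 and 2 with $\delta=\varepsilon/800$. For (b), insert the family of Lemma 5 into Lemma 4. While $r>\varepsilon s^2$, we have $\sigma^2\le s^2\sqrt\varepsilon\le s\sqrt r$, and so
$$\bar v\le A\,s\sqrt r,\qquad A=O\big(4^\Lambda(1+\Lambda)^2nb^5\big).$$
Lemma 1 then provides a gain of at least $\max\{\varepsilon/800,\ \sqrt\varepsilon/(160A)\}$ at every step. Lemma 2 completes the proof. ∎

### B.2 Lower Bound

We treat both parts of Theorem 3.2 together. We specify the prior and a set of patterns that must be visited. We then compare the gain from visiting them with the gain offered by the negligible players.

**Construction.** Let $(k,d)=(3,2)$ in case (a) and $(k,d)=(6,3)$ in case (b). We choose a large constant $K>400$, then a small constant $c_1\le1$, and then a small $\varepsilon_0$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ do not depend on these choices until the final step. Set
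$$\theta=(K\sqrt\varepsilon)^{1/(d-1)},\qquad V=\theta^d,\qquad W=\theta^{2d-1}=K^2\varepsilon\theta,\qquad\delta=W/V=K\sqrt\varepsilon,$$
$$m=p-k,\qquad N=\lfloor c_1m/\delta\rfloor,\qquad\zeta=\sigma^2/N .$$
Give the first $k$ players $\theta_j=\theta$ and all others $\theta_j=\zeta$. For small $\varepsilon_0$, we have $m\ge p/2$ and $N\ge\max\{m,112\}$. Moreover,
$$m\zeta\le\sigma^2\le\varepsilon\theta/K\le W,\qquad\lambda_\emptyset\ge\tfrac12,\qquad\theta\le s^2\le\Lambda\le7\theta\le1 .$$
In particular, (1) holds.

The *pattern* of a coalition is its restriction $F\in\{0,1\}^k$ to the first $k$ players. Let $\nu_0=\sum_{T\subseteq\{1,\dots,k\}}\hat\nu(T)\chi_T$. The remaining coefficients have total variance at most $m\zeta$. Every value or observation with pattern $F$ therefore equals $\nu_0(F)$ up to a term of variance $O(\sigma^2)$. Likewise, $\mathbb E\|\phi(\nu)-\phi(\nu_0)\|^2\le4\sigma^2$.

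One evaluation per pattern thus gives $r=O(\sigma^2)=O(\varepsilon s^2/K)$. For large $K$, this proves $n^*\le2^k$.

**The hidden patterns.** We define a set $U$ of patterns and two functions $g,h$ supported on $U$.

- In case (a), $U=\{F,\bar F\}$ is any complementary pair other than $\{000,111\}$. Let $g=\mathbf 1_F+\mathbf 1_{\bar F}$ and $h=\mathbf 1_F-\mathbf 1_{\bar F}$. Put $\nu^\circ=\nu$.
- In case (b), let $e_j=z_{2j-1}-z_{2j}$ for $j=1,2,3$. Let $g=e_1e_2e_3$, $h=e_1e_2^2e_3^2$ and $U=\{g\ne0\}$. Put $\nu^\circ=\nu_{\rm odd}$. The initial design is complement-closed, contains $\emptyset$ and $P$, and has one coalition for each of the 56 patterns outside $U$.

These functions have three properties.

1. $g$ has degree $d$, satisfies $|g|=1$ on $U$, and has $\phi(g)=0$.
2. $h$ has degree $2d-1$, and $\phi(h)\neq0$.
3. Every function of the pattern that is supported on $U$, has degree below $2d-1$, and in case (b) is odd, is a multiple of $g$.

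In case (a), $g$ is even, $h$ has top coefficient $\pm1/4$, and $\phi(h)=2\phi(\mathbf 1_F)\ne0$. In case (b), the odd functions supported on $U$ are spanned by $g$ and the three permutations of $h$, whose degree-5 parts are linearly independent. All patterns in $U$ have size 3, so the SVs of a function $f$ supported on $U$ are $\pm\frac1{60}\sum_Ue_jf$. These sums vanish for $g$, and the first is nonzero for $h$.

We have $\|g\|_\lambda^2=O(1/V)$ and $\|h\|_\lambda^2=O(1/W)$. As long as $U$ is unvisited, (3) gives
$$r=\Omega(W),\qquad\operatorname{Var}(\nu^\circ(z)\mid\mathcal D,\phi)=\Omega(V)\quad\text{for $z$ with pattern in }U.\tag{7}$$
For large $K$, the first bound implies $r>\varepsilon s^2$.

**Lemma 6 - The hidden patterns have small gain.** *If the visited patterns are exactly those outside $U$, then every candidate with pattern in $U$, single or paired, has EIG $O(\delta)$.*

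*Proof.* Define $G(f)=V\sum_T\hat f(T)\hat g(T)/\lambda_T$. For every linear $\Psi$, we have $\operatorname{Cov}(G(\nu),\Psi(\nu))=V\Psi(g)$. Since $g$ vanishes on the design and $\phi(g)=0$, the variable $G(\nu)$ is independent of $(\mathcal D,\phi)$.

On functions of the pattern, restricted to odd functions in case (b), consider the linear map
$$f\longmapsto\Big(f|_{U^c},\ G(f),\ \big(\hat f(T)\big)_{|T|\ge2d-1}\Big).$$
As $\theta\to0$, $G(f)$ tends to $\sum_{|T|=d}\hat f(T)\hat g(T)$. The limiting map is injective by properties 1 and 3. The dimensions are fixed, so for small $\theta$ the map has a left inverse of norm $O(1)$.

Apply this inverse to $\nu_0$, or to its odd part in case (b). Replace the values outside $U$ by observations. This writes $\nu^\circ(z)$ as the sum of a linear function of the data, a multiple of $G(\nu)$, and a remainder of prior variance $O(W+\sigma^2)=O(W)$. Only the remainder is correlated with $\phi$ given $\mathcal D$. Hence $Q(\nu^\circ(z))=O(W)$. By (7), the gain is $O(W/V)=O(\delta)$, and so is the EIG. ∎

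**Lemma 7 - The negligible players offer a larger gain.** *If the design contains $\emptyset$ and has at most $N$ coalitions, then some unevaluated coalition has gain at least $m/(48N)$.*

*Proof.* Let $z$ be uniform among the $2^m$ coalitions with the all-zero pattern. Predicting by $y_\emptyset$ gives $v(z)\le4m\zeta+\sigma^2\le5\sigma^2$. For $j>k$, put
$$Y_j=\mathbb E_z\big[\chi_{\{j\}}(z)\nu(z)\big]=\sum_{B\subseteq\{1,\dots,k\}}(-1)^{|B|}\hat\nu(B\cup\{j\}).$$
Testing (3) with $\chi_{\{j\}}$ yields
$$Q(\phi_j/2)=\frac{C_{jj}}4\ge\frac1{2/\zeta+N/\sigma^2}=\frac\zeta3 .$$
The difference $Y_j-\phi_j/2$ involves only sets $T\ni j$ with $|T|\ge2$, with coefficients at most 2 in absolute value. Its prior variance is thus $O(\zeta\theta)$. Since $\sqrt Q$ is a seminorm bounded by the prior standard deviation, $Q(Y_j)\ge\zeta/4$ for small $\theta$.

Bessel's inequality for the function $z\mapsto C^{-1/2}\operatorname{Cov}(\phi,\nu(z)\mid\mathcal D)$ gives
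$$\mathbb E_zQ(z)\ge\sum_{j>k}Q(Y_j)\ge\frac{m\sigma^2}{4N}.$$
Evaluated coalitions contribute at most $N2^{-m}\sigma^2$ to this average. Because $\varepsilon\ge p2^{-p}$, we have $N^2\le m2^p/K^2\le m2^m/8$. Their contribution is therefore at most $m\sigma^2/(8N)$. Some unevaluated $z$ thus has $Q(z)\ge m\sigma^2/(8N)$. Divide by $v(z)+\sigma^2\le6\sigma^2$. ∎

**Lemma 8 - Incomplete pairs take priority.** *In case (a), suppose that the design meets every complementary pair of patterns except $U$. Suppose also that some pattern $F$ is visited while $\bar F$ is not. Then the next coalition does not have its pattern in $U$.*

*Proof.* We use
$$1-\gamma(z)=\frac{\operatorname{Var}(\nu(z)\mid\mathcal D,\phi)+\sigma^2}{v(z)+\sigma^2}.$$
Let $z$ have its pattern in $U$. The visited patterns include $000$, $111$ and members of two further pairs, so they affinely span $\mathbb R^3$. Affine interpolation leaves only coefficients of order at least two and terms of variance $O(\sigma^2)$. Hence $v(z)=O(V)$, and (7) gives $1-\gamma(z)=\Omega(1)$.

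Now let $z'$ have pattern $\bar F$, and take $F'\in U$. For one choice of sign, $\mathbf 1_{\bar F}\pm\mathbf 1_{F'}$ has degree at most 2. This function vanishes on the design, so (3) gives $v(z')=\Omega(V)$.

On the other hand, $\nu_0(\bar F)-\nu_0(F)$ involves only odd coefficients, and $\phi_i(\nu_0)=2\hat\nu(\{i\})+\frac23\hat\nu(\{1,2,3\})$ for $i\le3$. The difference is thus a combination of these SVs and $\hat\nu(\{1,2,3\})$ with bounded coefficients. Hence $\operatorname{Var}(\nu(z')\mid\mathcal D,\phi)=O(W)$, and $1-\gamma(z')=O(\delta)$. For small $\delta$, the rule strictly prefers $z'$ to $z$. ∎

**Combining the results.** Lemma 7 provides a candidate with EIG at least $\delta/(96c_1)$. Its complementary pair has at least the same EIG. For small $c_1$, this exceeds the bound of Lemma 6.

In case (b), the rule therefore avoids $U$ while the design has at most $N$ coalitions. In case (a), it could reach a fourth pair only from a design meeting exactly three. Lemma 8 excludes this if one of the three is incomplete, and Lemmas 6 and 7 exclude it otherwise.

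In both cases, (7) keeps $r$ above $\varepsilon s^2$. Thus $n_{\rm EIG}\ge N-56\ge N/2\ge c\,p/\sqrt\varepsilon$ for an absolute constant $c>0$. ∎

**A non-product kernel.** In case (a), raise $\lambda_{\{1,2\}}$, $\lambda_{\{1,3\}}$ and $\lambda_{\{2,3\}}$ to $\theta$. The kernel remains stationary, and $\theta\le s^2\le7\theta$ still holds. The proof applies with $V=\theta$ and $\delta=W/V=K^2\varepsilon$. The count in Lemma 7 remains valid when $\varepsilon^2\ge p2^{-p}$. In that range, $n^*\le8$ and $n_{\rm EIG}=\Omega(p/\varepsilon)$.

### B.3 A Variance Threshold

The coalitions of Lemma 1 pass the threshold, so the proof of Theorem 3.1 applies unchanged. We prove the remaining claims of Theorem 3.4 using $n,b,\mathcal F,\mathcal B$ and $\kappa$ from Lemma 5.

**Enlarging the family.** Let $\mathcal E$ consist of the sets that do not contain three disjoint members of $\mathcal B$. Each such set is a union of at most two members of $\mathcal B$ and one member of $\mathcal F\cup\{\emptyset\}$. Hence $M:=|\mathcal E|+1=O(p^2n^3)$. Independence and a union bound give $\sum_{T\notin\mathcal E}\lambda_T\le\kappa^3$.

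Put $\eta=\varepsilon s^2/80\ge\sigma^2$. If $\kappa^3>\eta/16$, then $\varepsilon^{-1/2}=O_\Lambda(n^3b^9)$, and Theorem 3.1(b) already gives the claimed budget. We may therefore assume $\kappa^3\le\eta/16$.

**Counting evaluations.** Let $z_1,\dots,z_t$ be selected while $r>\varepsilon s^2$. Let $\Sigma$ be the covariance of their values given the initial data. Each value had posterior variance at least $\eta$ when it was selected. Raising the noise variance of the new observations to $\eta$ only increases these variances. The chain rule for determinants therefore gives
$$\det(I+\Sigma/\eta)\ge2^t.$$

The matrix $\Sigma$ is dominated by the prior covariance of $(\nu(z_j)-y_\emptyset)_{j\le t}$. Split that covariance as $\Sigma_1+\Sigma_2$, where $\Sigma_1$ comes from the coefficients in $\mathcal E$ and the noise in $y_\emptyset$. Then $\Sigma_1$ has rank at most $M$ and trace at most $5s^2t$, while $\operatorname{tr}\Sigma_2\le4t\kappa^3\le t\eta/4$. It follows that
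$$t\log2\le\log\det(I+\Sigma_1/\eta)+\frac{\operatorname{tr}\Sigma_2}\eta\le M\log\Big(1+\frac{400\,t}{M\varepsilon}\Big)+\frac t4 .$$
By (4), $t=O(M\log(2/\varepsilon))=O(p^2n^3L)$.

**The hard instance.** In Theorem 3.2(a), a coalition with a visited pattern has $v(z)\le5\sigma^2\le5\varepsilon s^2/K$. While $r>\varepsilon s^2$, this is below $r/80$ because $K>400$. Each step therefore visits a new pattern, and only six are initially missing. ∎
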